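# The Price of Correlation: An Analysis of Probabilistic Circuit Approximations to Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic circuits, or sum-product networks, pack exponentially many factorized distributions into a small graph on which marginals can be computed exactly. We ask whether they can efficiently approximate a multivariate Gaussian, and how far they can improve on mean-field variational inference. We prove that every circuit approximating a Gaussian in total variation has size exponential in a width parameter defined by mutual information. In dimension $n$, size $e^{\Omega(n)}$ is needed even at condition number 2. The bound is tight, up to logarithmic factors in the exponent, for randomly rotated Gaussians: when the eigenvalues are spread over $[1-\kappa,1+\kappa]$, the optimal log-size is $\tilde\Theta(n\kappa^2)$. Structured circuits, which split the variables along one fixed hierarchy, need log-size $\Theta(n\kappa)$. Hence some Gaussians have circuits of quasi-polynomial size but no structured circuits of size $e^{o(\sqrt n)}$. Finally we consider dense targets whose mean-field error is $\Theta(n)$. Circuits of size $e^L$ recover $\tilde\Theta(\sqrt{nL})$ of this error, structured circuits recover $\tilde\Theta((nL^2)^{1/3})$, and ordinary mixtures recover at most $L$.

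## 1 Introduction

A factorized distribution cannot model correlations. The simplest remedy is a flat mixture,

$$q(x)=\sum_{j}\pi_j\prod_{i=1}^n q_{ji}(x_i).$$

Probabilistic circuits go further by nesting and sharing sums and products (Poon and Domingos, 2011; Choi et al., 2020). A small circuit can encode a mixture with exponentially many components. Circuits are used both as density estimators and as variational families (Lowd and Domingos, 2010; Shih and Ermon, 2020).

This paper studies how much correlation that compression buys. We consider two questions that, to our knowledge, have remained open. Can small circuits approximate the multivariate Gaussian, the other standard model with tractable marginals? And how much of the mean-field error can a circuit of a given size remove?

Our first result applies to every Gaussian $p$. We define a width $w$, the largest mutual information across a cut in the best hierarchy of the variables. Any circuit $q$ of size $e^L$, with $L<w$, satisfies

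$$1-\mathrm{TV}(p,q)\le \exp\left(-\frac{(w-L)^2}{16w}\right). \tag{1}$$

The circuit may have any depth and arbitrary univariate densities at its leaves.

One might expect (1) to be loose. Across a fixed cut, the cost of a mixture of products is governed by Wyner's common information, which can far exceed the mutual information. Our second result shows that circuits can avoid this higher cost by *mixing over cuts*. The construction matches (1) for randomly rotated Gaussians, up to logarithmic factors in the log-size. Structured circuits cannot match it.

Our third result concerns variational inference. For a dense Gaussian target, we determine how far $\mathrm{KL}(q\|p)$ can fall below its mean-field value.

| Family | Log-size to approximate a random Gaussian | Reduction in KL at size $e^L$ |
|---|---|---|
| Flat mixtures | $\Theta(n\kappa)$ | at most $L$ (known) |
| Structured circuits | $\Theta(n\kappa)$ | $\tilde\Theta(n^{1/3}L^{2/3})$ |
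| General circuits | $\tilde\Theta(n\kappa^2)$ | $\tilde\Theta(n^{1/2}L^{1/2})$ |

Here $\tilde\Theta$ hides powers of $\log n$. The precise statements are Theorem 4.2 and Corollary 5.3.

Several lines of earlier work bear on these results. Martens and Medabalimi (2014) proved an exponential lower bound for circuits representing random spanning trees. Zhang et al. (2020) studied determinantal point processes, de Colnet and Mengel (2021) separated many classes of circuits, and Amarilli et al. (2020) bounded the size of Boolean circuits in terms of treewidth. These bounds do not allow a fixed approximation error. Leland and Choi (2025) do allow one, and they separate deterministic from general circuits on a discrete target.

Flat mixtures are studied in information theory under the name of common information (Wyner, 1975; Yu and Tan, 2022). Formulas are known for two blocks of Gaussian variables (Sula and Gastpar, 2019; Yu, 2026), and bounds are known for log-concave densities (Li and El Gamal, 2017). In that theory all components factorize across the same partition. Finally, Jaakkola and Jordan (1998) showed that a mixture improves on mean-field inference by at most the logarithm of its number of components. This gives no useful bound for circuits, since a circuit of linear size can have $e^{\Theta(n)}$ components.

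## 2 Preliminaries

We write $\gamma$ for the standard normal density in any dimension, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letters $c,C$ denote positive absolute constants, and $n\ge2$. Three standard estimates are proved in Appendix A.

A *circuit* is a rooted directed acyclic graph in which each node computes a density on a set of variables, called its *scope*.

- A *leaf* computes an arbitrary density of one variable.
- A *product* multiplies two children with disjoint scopes.
- A *sum* takes a convex combination of any number of children with the same scope.

These are the smooth, decomposable circuits with nonnegative weights. The *size* is the number of nodes. Unnormalized nonnegative weights and leaves can be normalized from the bottom up without enlarging the graph. Passing each variable through an independent channel changes only the leaves.

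A *hierarchy* is the family of sets obtained by recursively splitting the variables in two until singletons remain. A circuit is *structured* if all its scopes lie in one hierarchy (Pipatsrisawat and Darwiche, 2008). Flat mixtures are structured. A set $S$ is *balanced* if $n/3\le|S|\le2n/3$. Every hierarchy contains a balanced set, found by always descending to the larger part.

We need a variant of a known decomposition (Raz and Yehudayoff, 2011; Martens and Medabalimi, 2014).

**Lemma 2.1 (Cutting a circuit).** *Let $q$ be a circuit of size $s$. Let $\mathcal S$ be a family of nonempty proper subsets of the variables that meets every hierarchy. Then*

$$q=\sum_{j}\pi_j\,\mu_j\otimes\mu_j' \tag{2}$$

*is a mixture with at most $s$ terms, where $\mu_j$ has scope $S_j\in\mathcal S$, $\mu'_j$ has scope $S_j^c$, and both are circuits of size at most $s$.*

*If $q$ is structured, we may instead take every $S_j$ to be any one proper member $S$ of its hierarchy. The factors are then structured by the restrictions of that hierarchy to $S$ and $S^c$.*

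*Proof.* Let $f_u$ be the function computed at node $u$, allowing unnormalized weights. Starting at the root, follow one child of each sum and both children of each product. The scopes visited form a hierarchy, so some node $v$ has scope in $\mathcal S$. In the structured case this hierarchy is the given one, so some $v$ has scope $S$.

Count $v$ among its own ancestors. For each ancestor $u$, let $h_u$ be its value when $v$ is set to zero. Then $f_u=f_vg_u+h_u$, where $g_v=1$ and $g_u$ is defined as follows. At a sum, $g_u$ is the weighted sum of $g_{u'}$ over the children $u'$ that are ancestors of $v$. At a product, exactly one child $u'$ is an ancestor of $v$, and $g_u=g_{u'}f_{u''}$, where $u''$ is the other child.

After absorbing constants into weights, these recursions form a circuit on the variables outside the scope of $v$. It has at most one node per original node, and its scopes are restrictions of the original scopes. The remainder $h_{\rm root}$ is either zero or a circuit with fewer nodes. Induct on the remainder and normalize. ∎

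Next let $p$ be a nondegenerate Gaussian, which we take to be centered, and fix a cut $(S,S^c)$. If the two sides differ in dimension, we append independent standard normals to the smaller side of $p$ and of every density compared with it. This changes none of the integrals below. After an invertible linear change of variables on each side,

$$p(x,y)=e^{-I(S)}\exp\Big(\sum_{i=1}^d\rho_ix_iy_i\Big)\gamma(x)\gamma(y),\qquad I(S)=-\tfrac12\sum_{i=1}^d\log(1-\rho_i^2), \tag{3}$$

where $d\le n$. Here $\rho_i\in[0,1)$ are the canonical correlations and $I(S)$ is the mutual information across the cut.

Let $A$ be either the covariance or the precision matrix of $p$. The $\rho_i$ are the singular values of $A_{SS}^{-1/2}A_{SS^c}A_{S^cS^c}^{-1/2}$, so

$$2I(S)\ge\sum_i\rho_i^2\ge\frac{\|A_{SS^c}\|_F^2}{\|A\|^2}. \tag{4}$$

We define the *width* of $p$ as

$$w=\min_{\text{hierarchies }\mathcal T}\ \max_{S\in\mathcal T}I(S).$$

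It is at least the minimum of $I(S)$ over balanced sets.

## 3 Lower Bounds on Circuit Size

We first bound the overlap of a Gaussian with any distribution that factorizes across one cut. Lemma 2.1 then transfers the bound to circuits.

### 3.1 General circuits

We use the two-function form of Gaussian hypercontractivity (Nelson, 1973). If $(X_i,Y_i)$ are independent centered Gaussian pairs with correlations in $[0,r]$, where $r\le1$, then

$$\mathbb E[F(X)G(Y)]\le\|F(X)\|_{1+r}\,\|G(Y)\|_{1+r}.$$

**Lemma 3.1.** *For all densities $\mu,\mu'$ on the two sides of $S$ and all $0<t\le1/2$,*

$$\int p^t(\mu\otimes\mu')^{1-t}\le e^{-t(1-4t)I(S)}.$$

*Proof.* Work in the coordinates of (3), and put $r=t/(1-t)$. The function $z\mapsto t\rho_i(1+z^2/r)-z$ is nonnegative at $0$. It is nonpositive at $\rho_ir$, because $t(1+r)=r$. Hence it has a root $r_i\in[0,\rho_ir]$.

Let $\phi$ be the density of independent centered Gaussian pairs in which pair $i$ has correlation $r_i$ and both variances equal to

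$$v_i=\frac{1+r_i^2/r}{1-r_i^2}.$$

The precision matrix of pair $i$ has off-diagonal entry $-t\rho_i$ and diagonal entries $t+(1-t)/v_i$. Writing $\phi_X,\phi_Y$ for the marginals, we therefore have $p^t=B\,\phi/(\phi_X\phi_Y)^{1-t}$ for a constant $B$. Evaluating at the origin gives

$$\begin{aligned}\log B&=-tI(S)+\sum_i\Big[t\log(1+r_i^2/r)+(\tfrac12-t)\log(1-r_i^2)\Big]\\&\le-tI(S)+\tfrac12\sum_ir_i^2\ \le\ -tI(S)+4t^2I(S).\end{aligned}$$

The last step uses $r_i\le2t\rho_i$ and (4).

The integral in the lemma equals $B\,\mathbb E_\phi[FG]$, with $F=(\mu/\phi_X)^{1-t}$ and $G=(\mu'/\phi_Y)^{1-t}$. Both functions have unit $(1+r)$-norm, since $(1-t)(1+r)=1$. Hypercontractivity completes the proof. ∎

**Theorem 3.2 (Width bound).** *Let $p$ be a Gaussian of width $w$, and let $q$ be a circuit of size at most $e^L$ with $L<w$. Then (1) holds. In particular, any circuit with $\mathrm{TV}(p,q)\le1/2$ has log-size at least $w-4\sqrt w$.*

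*Proof.* Apply Lemma 2.1 with $\mathcal S=\{S:I(S)\ge w\}$, and let $0<t\le1/4$. We have

$$\min(p,q)\le p^tq^{1-t}\le\sum_j\pi_j^{1-t}\,p^t(\mu_j\otimes\mu'_j)^{1-t},\qquad\sum_j\pi_j^{1-t}\le e^{tL}. \tag{5}$$

Integrating and using Lemma 3.1 gives $1-\mathrm{TV}(p,q)\le\exp(-t(w-L)+4t^2w)$. Take $t=(w-L)/(8w)$. ∎

For example, let $p$ have precision matrix $I-A/(2k)$, where $A$ is the adjacency matrix of a graph of maximum degree $k$. By (4), $I(S)$ is at least $c/k^2$ times the number of edges cut. A Gaussian Markov random field on the $\sqrt n\times\sqrt n$ grid thus requires circuits of size $e^{\Omega(\sqrt n)}$. On a bounded-degree expander it requires size $e^{\Omega(n)}$.

### 3.2 Structured circuits

When every component uses the same cut, the cost of weak correlations grows from $\sum_i\rho_i^2$ to $\sum_i\rho_i$. This is expected from the formula $\sum_i\operatorname{artanh}\rho_i$ for Gaussian common information (see Sula and Gastpar, 2019). We need the following nonasymptotic form.

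**Proposition 3.3.** *Let $q$ be a structured circuit of size at most $e^L$ with $\mathrm{TV}(p,q)\le1/2$. Suppose its hierarchy contains a proper set $S$ whose canonical correlations are at most $1/2$. Then $L\ge\frac14\sum_i\rho_i-7\sqrt n$.*

*Proof.* Let $\tilde p$ be the density (3) with every correlation replaced by $3/4$. Its mutual information is $\tilde I\le d/2$. With $Z=\sum_i(\frac34-\rho_i)x_iy_i$, we have $p\le\tilde p\,e^{\tilde I-Z}$.

Under $p$, the variable $Z$ has mean at least $\frac14\sum_i\rho_i$ and variance at most $2d$. By Chebyshev's inequality, it falls below $z=\frac14\sum_i\rho_i-4\sqrt d$ with probability at most $1/8$.

On $\{Z\ge z\}$ we use (5) with all cuts equal to $S$, and then apply Lemma 3.1 to $\tilde p$. This gives

$$\tfrac38\le\int_{Z\ge z}\min(p,q)\le e^{t(\tilde I-z)}e^{tL}e^{-t(1-4t)\tilde I}\le e^{t(L-z)+2t^2d}.$$

Taking $t=1/(2\sqrt d)$ yields $L\ge z-3\sqrt d$. ∎

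## 4 Upper Bounds from Random Cuts

We now construct circuits that evade Proposition 3.3. We begin with binary variables, for which mixing over cuts gives an exact identity. We then reduce Gaussians to that case.

Call a symmetric matrix $J$ with zero diagonal *$\beta$-spread* if

$$\|J_{SS}\|\le\beta\sqrt{|S|}\quad\text{for every }S.$$

### 4.1 Ising models

**Theorem 4.1 (Mixing over cuts).** *Let $\nu(\sigma)\propto\exp(\frac12\sigma^\top J\sigma+\theta^\top\sigma)$ on $\{\pm1\}^n$, where $J$ is $\beta$-spread and $\theta$ is arbitrary. For $0<\varepsilon\le1/2$ there is a circuit $\hat\nu$ of log-size at most*

$$C\big(n^2\beta^2+\log(n/\varepsilon)\big)\log n$$

*such that $\hat\nu\ge(1-\varepsilon)\nu$ everywhere. In particular, $\mathrm{TV}(\nu,\hat\nu)\le\varepsilon$.*

The idea is to split the variables at random, delete the couplings across the split, and double those that remain. Averaging over splits restores the model exactly. Each side keeps about a quarter of the couplings at twice their strength, so its squared Frobenius norm does not grow, and the step can be repeated at the same cost. The algebra is that of the duplicate-variable trick for correlation inequalities (Ginibre, 1970).

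*Proof.* **The identity.** Put $F_{S,k}(\sigma)=\exp(2^{k-1}\sigma_S^\top J_{SS}\sigma_S)$. For $\xi\in\{\pm1\}^S$, let $S_\pm=\{i\in S:\xi_i=\pm1\}$. Since $1+\xi_i\xi_j$ equals 2 within a side and 0 across sides,

$$F_{S_+,k+1}(\sigma)\,F_{S_-,k+1}(\sigma)=F_{S,k}(\sigma)\,F_{S,k}(\xi\sigma), \tag{6}$$

where $\xi\sigma$ is the coordinatewise product. For uniform $\xi$, the last factor has a mean $Z_{S,k}$ that does not depend on $\sigma$. By Jensen's inequality, $Z_{S,k}\ge1$.

**The construction.** Set

$$\delta=\frac{\varepsilon}{2n},\qquad M=\Big\lceil\frac{6n}{\delta^2}e^{32n^2\beta^2}\Big\rceil,\qquad m_0=3\Big(\log_2n\cdot\log(2M)+\log\frac{16}\varepsilon\Big).$$

If $n<m_0$, list all $2^n$ configurations. Otherwise choose an integer $D\ge0$ with $m=n/2^D\in[m_0,2m_0)$.

Define random functions recursively. At depth $D$, let $\hat F_{S,D}=F_{S,D}$, computed by listing all configurations of $S$. For $k<D$, draw $M$ uniform splits $\xi^1,\dots,\xi^M$ of $S$ and put

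$$\hat F_{S,k}=\frac1{MZ_{S,k}}\sum_{l=1}^M\hat F_{S^l_+,k+1}\,\hat F_{S^l_-,k+1}.$$

Every call uses fresh randomness, and an empty scope gives the constant 1. By (6) and induction, $\mathbb E\hat F_{S,k}=F_{S,k}$. Starting from $([n],0)$ there are at most $2(2M)^D$ calls.

**All scopes are small.** Say that a call at depth $k$ is *small* if $|S|\le2n/2^k$. Its scope contains each variable independently with probability $2^{-k}$. By the Chernoff bound, it fails to be small with probability at most $e^{-m/3}$.

**All averages are accurate.** Consider a small call with $k<D$, and let $A=2^{k+1}J_{SS}$. Since $m\ge96n^2\beta^2$,

$$\|A\|^2\le8\cdot2^kn\beta^2\le\frac{4n^2\beta^2}{m}\le\frac19,\qquad\|A\|_F^2\le|S|\,\|A\|^2\le16n^2\beta^2.$$

Fix $\sigma$. By Lemma A.1, the nonnegative variable $W=F_{S,k}(\xi\sigma)/Z_{S,k}$ has mean 1 and second moment at most $v=e^{32n^2\beta^2}$. Thus $\mathbb Ee^{-\lambda W}\le e^{-\lambda+\lambda^2v/2}$ for $\lambda\ge0$. The average of $M$ independent copies is therefore below $1-\delta$ with probability at most $e^{-M\delta^2/(2v)}\le e^{-3n}$.

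Say that the call is *accurate* if its average is at least $1-\delta$ for every $\sigma$. A small call is inaccurate with probability at most $2^ne^{-3n}\le e^{-m/3}$.

**Conclusion.** By a union bound, all calls are small and all calls with $k<D$ are accurate, except with probability $4(2M)^De^{-m/3}\le\varepsilon/4$. On this event, (6) and induction give

$$\hat F_{S,k}\ge(1-\delta)^{2^{D-k}-1}F_{S,k}.$$

Hence the ratio $R=\hat F_{[n],0}/F_{[n],0}$ is at least $1-\varepsilon/2$ everywhere. The nonnegative random number $\mathbb E_\nu R$ has mean 1, so some outcome in the event has $\mathbb E_\nu R\le(1-\varepsilon/4)^{-1}$. For that outcome,

$$\hat\nu=\nu R/\mathbb E_\nu R\ge(1-\varepsilon)\nu.$$

Multiplying the fields into the leaves of $\hat F_{[n],0}$ gives a circuit for $\hat\nu$. Its bottom scopes have at most $4m_0$ variables, so its log-size is $O(m_0)$. ∎

### 4.2 Gaussian models

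Let $L_\varepsilon(p)$ be the least log-size of a circuit within total variation $\varepsilon$ of $p$. Define $L^{\rm str}_\varepsilon(p)$ in the same way for structured circuits.

**Theorem 4.2 (Optimal circuit size).** *Let $C/\sqrt n\le\kappa\le1/3$. Let $\Lambda$ be diagonal, with entries in $[1-\kappa,1+\kappa]$ whose empirical variance is at least $\kappa^2/4$. Let $U$ be Haar orthogonal, $\Sigma=U\Lambda U^\top$ and $p=N(0,\Sigma)$. With probability at least $1-C/n$, for all $\varepsilon\in[1/n,1/2]$,*

$$c\,n\kappa^2\le L_\varepsilon(p)\le C\,n\kappa^2\log^8n,\qquad c\,n\kappa\le L^{\rm str}_\varepsilon(p)\le C\,n\kappa.$$

*The last bound is attained by a flat mixture.*

When $\kappa$ is a large constant times $n^{-1/2}$, general circuits of size $e^{O(\log^8n)}$ reach error $1/n$. Structured circuits need size $e^{\Omega(\sqrt n)}$ even for error $1/2$.

The obstacle to using Theorem 4.1 is that, for real variables, the mean of the last factor in (6) depends on their magnitudes. Conditioning on the magnitudes would take too many mixture components. Instead we hide a latent version of each coordinate next to an independent decoy. Given these pairs, only a binary choice remains at each coordinate, and the pairs themselves reveal little about the output.

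*Proof.* The range of $\kappa$ lets us assume that $n$ is large.

**Lower bounds.** Apply Lemma A.3(b) to $(\Lambda-I)/\kappa$. Together with (4), it shows that every balanced cut has $\sum_i\rho_i^2\ge cn\kappa^2$. Theorem 3.2 then gives the first lower bound. Every cut also has $\rho_i\le\kappa/(1-\kappa)\le1/2$, so balanced cuts have $\sum_i\rho_i\ge cn\kappa$. Proposition 3.3 gives the second lower bound.

**Flat mixtures.** Lemma A.2 gives the upper bound $Cn\kappa$. Now set

$$\eta=c_0/\log n,\qquad\tau^2=24\log n,$$

where $c_0$ is a small constant. If $\kappa>\eta^2/2$, then $Cn\kappa=O(n\kappa^2\log^2n)$ and we are done. So assume $\kappa\le\eta^2/2$.

**A latent Gaussian.** Let $E=(\Sigma-I)/\eta^2$, so that $\|E\|\le1/2$, and let $Y\sim N(0,I+E)$. Its density is proportional to $\gamma(y)e^{y^\top Jy/2}$, where $J=I-(I+E)^{-1}$. The matrix $J$ is the rotation by $U$ of a fixed diagonal matrix of norm at most $2\kappa/\eta^2$. By Lemma A.3(a), its off-diagonal part is $\beta$-spread with

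$$\beta=C\kappa\eta^{-2}\sqrt{(\log n)/n}.$$

If $N\sim\gamma$ is independent of $Y$, then $\eta Y+\sqrt{1-\eta^2}\,N$ has law $p$. Each coordinate of $Y$ passes through the channel with density $\gamma(x)(1+g(x,y))$, where

$$1+g(x,y)=\frac1{\sqrt{1-\eta^2}}\exp\left(\frac{2\eta xy-\eta^2(x^2+y^2)}{2(1-\eta^2)}\right).$$

**Truncating the channel.** The function $g$ has mean zero in each argument under $\gamma$. For small $c_0$, it has bounded norm in $L^4(\gamma\otimes\gamma)$, and $|g|\le1/8$ on $[-\tau,\tau]^2$. Let $g_0$ equal $g$ on this square and zero elsewhere, and put

$$\tilde g=g_0-\mathbb E_xg_0-\mathbb E_yg_0+\mathbb E_{x,y}g_0,$$

with expectations under $\gamma$. Then $|\tilde g|\le1/2$, and $\tilde g$ has mean zero in each argument. This centering is an orthogonal projection that fixes $g$. By Hölder's inequality,

$$\|g-\tilde g\|_2\le\|g-g_0\|_2\le Ce^{-\tau^2/8}=Cn^{-3}.$$

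Each $Y_i$ has variance in $[1/2,3/2]$, so its density relative to $\gamma$ has bounded $L^2$ norm. By Cauchy–Schwarz, replacing $g$ by $\tilde g$ in all $n$ channels changes the output law by at most $Cn^{-2}$ in total variation. Call the new law $\tilde p$.

**Decoys.** Independently of $Y$ and of each other, draw $Y'\sim\gamma$ and uniform signs $\sigma$. Define pairs $a_i=(a_i^+,a_i^-)$ by $a_i^{\sigma_i}=Y_i$ and $a_i^{-\sigma_i}=Y_i'$. Then draw each $X_i$ independently from the density

$$\gamma(x)\big[1+\tilde g(x,Y_i)-\tilde g(x,Y'_i)\big]=\gamma(x)\big[1+\sigma_i\big(\tilde g(x,a_i^+)-\tilde g(x,a_i^-)\big)\big]. \tag{7}$$

This is nonnegative and integrates to one. Averaging its left side over $Y'$ shows that $X\sim\tilde p$.

The joint density of $(a,\sigma)$ is proportional to $\gamma(a^+)\gamma(a^-)e^{y^\top Jy/2}$, where

$$y_i=\tfrac12(a_i^++a_i^-)+d_i\sigma_i,\qquad d_i=\tfrac12(a_i^+-a_i^-).$$

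Given $a$, the signs therefore form an Ising model with couplings $d_iJ_{ij}d_j$ for $i\ne j$.

Call $a$ *bounded* if all $|a_i^\pm|\le\tau$. This fails with probability at most $n^{-2}$. For bounded $a$, the couplings are $\beta\tau^2$-spread, and (7) is a coordinatewise channel from $\sigma$ to $X$. By Theorem 4.1, the conditional law $p_a$ of $X$ is within $n^{-2}$ of a circuit of log-size

$$C(n^2\beta^2\tau^4+\log n)\log n=O(n\kappa^2\log^8n). \tag{8}$$

**Few pairs suffice.** Let $P$ be the joint law just constructed, and let $P_0$ be the same construction with $Y\sim\gamma$. Under $P_0$ the signs are uniform given $a$. The right side of (7) then shows that $X\sim\gamma$ independently of $a$.

Let $r(a,x)$ be the likelihood ratio of $(a,X)$ under $P$ relative to $P_0$. It is a conditional expectation of the likelihood ratio of $Y$, so

$$\mathbb E_0r^2\le\det(I-E^2)^{-1/2}\le V:=e^{n\kappa^2/\eta^4}.$$

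Draw $a^1,\dots,a^M$ independently under $P_0$, with $M=\lceil n^4V\rceil$, and put

$$f(x)=\frac{\gamma(x)}M\sum_{l=1}^Mr(a^l,x)\,\mathbf 1\{a^l\text{ is bounded}\}.$$

By Cauchy–Schwarz, $\mathbb E\|f-\mathbb Ef\|_1\le\sqrt{V/M}\le n^{-2}$. Also $\|\mathbb Ef-\tilde p\|_1=P(a\text{ is not bounded})\le n^{-2}$. Hence some realization of $f$, once normalized, is within $2n^{-2}$ of $\tilde p$ in total variation.

This realization is a mixture of at most $M$ laws $p_a$ with bounded $a$. Replace each by its circuit. The total error is $O(n^{-2})\le1/n$, and $\log M$ is dominated by (8). ∎

## 5 Bounds on the Variational Gain

Even when no small circuit is close to $p$, it may still improve on the mean-field approximation. We now measure this improvement.

Rescale the coordinates so that $p$ has precision matrix $I-J$, where $J$ has zero diagonal. The optimal factorized Gaussian is then $\gamma$, and its error $\mathrm{KL}(\gamma\|p)=-\frac12\log\det(I-J)$ is the entropy gap between $p$ and $\gamma$ (Margossian and Saul, 2023). Define the *gain* of $q$ over this baseline as

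$$G(q)=\mathrm{KL}(\gamma\|p)-\mathrm{KL}(q\|p)=\tfrac12\mathbb E_q[x^\top Jx]-\mathrm{KL}(q\|\gamma).$$

We need only consider $q$ for which these divergences are finite. Let $G_L$ and $G_L^{\rm str}$ be the suprema of $G(q)$ over general and structured circuits of size at most $e^L$. Throughout this section, $\|J\|\le1/4$ and $J$ is $\beta$-spread with $0<\beta\le1/4$.

### 5.1 Limits on the gain

**Theorem 5.1.** *For $L\ge1$,*

$$G_L\le12\,n\beta\sqrt L,\qquad G_L^{\rm str}\le12\,n\beta^{4/3}L^{2/3}.$$

*Proof.* For a density $\mu$, let $K(\mu)=\mathrm{KL}(\mu\|\gamma)-\frac12\|\mathbb E_\mu x\|^2$. This is the divergence of the centered version of $\mu$ from $\gamma$. It is nonnegative and additive over products. Since $J\preceq I$,

$$G(q)\le\tfrac12\langle J,\operatorname{Cov}q\rangle-K(q). \tag{9}$$

If $A$ is symmetric with zero diagonal and $\|A\|\le\omega/2$, the Gibbs variational principle and Lemma A.1 give

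$$\tfrac12\langle A,\operatorname{Cov}\mu\rangle-\omega K(\mu)\le\omega\log\mathbb E_\gamma e^{x^\top Ax/(2\omega)}\le\frac{\|A\|_F^2}{2\omega}. \tag{10}$$

**One cut.** Put $\omega(S)=\min\{\frac12,2\beta\sqrt{|S|}\}$, so that $\|J_{SS}\|\le\omega(S)/2$. Fix a symmetric $A$ with $\|A_{SS}\|\le\omega(S)$ for all $S$. For $\mu$ with scope $S$, define

$$\Delta(\mu)=\tfrac12\langle A_{SS},\operatorname{Cov}\mu\rangle-\omega(S)K(\mu).$$

Suppose $\mu=\sum_j\pi_jq_j$, with $q_j=\mu_j\otimes\mu_j'$ and at most $e^L$ terms. Let $V$ be the covariance of the component means. Then $\operatorname{Cov}\mu=V+\sum_j\pi_j\operatorname{Cov}q_j$, and $\langle A_{SS},V\rangle\le\omega(S)\operatorname{tr}V$.

The difference $\sum_j\pi_j\mathrm{KL}(q_j\|\gamma)-\mathrm{KL}(\mu\|\gamma)$ is the mutual information between $x$ and the index $j$, so it is at most $L$. Therefore

$$\sum_j\pi_jK(q_j)\le K(\mu)+L-\tfrac12\operatorname{tr}V.$$

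On combining these facts, the terms in $\operatorname{tr}V$ cancel. Since $K\ge0$ and $\omega$ does not increase on subsets, we obtain

$$\Delta(\mu)\le\omega(S)L+\sum_j\pi_j\big[\Delta(\mu_j)+\Delta(\mu'_j)\big]. \tag{11}$$

**Iteration.** Fix $m\ge1$. Apply Lemma 2.1 and (11) recursively, with cuts balanced within the current scope, until every scope has at most $m$ variables.

In each resulting tree, the scopes that are cut and contain a given variable have more than $m$ elements. Their sizes grow by a factor of at least $3/2$ toward the root. Hence

$$\sum_{S\text{ cut}}\sqrt{|S|}=\sum_{i=1}^n\ \sum_{S\text{ cut},\,S\ni i}|S|^{-1/2}\le\frac{n}{(1-\sqrt{2/3})\sqrt m}\le\frac{5.5\,n}{\sqrt m}.$$

It follows that

$$\Delta(q)\le\frac{11n\beta L}{\sqrt m}+\mathbb E\sum_B\Delta(\mu_B), \tag{12}$$

where $\mu_B$ is the factor on a final block $B$, and the expectation is over the mixture indices.

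**General circuits.** Take $A=J$ and $m=L$. By (10), $\Delta(\mu_B)\le|B|\,\omega(B)/8\le|B|\beta\sqrt L/4$. Equations (9) and (12) give the first bound.

**Structured circuits.** Here the cuts can be chosen from the hierarchy alone, so the final blocks do not depend on the mixture indices. Write $J=J^{\rm in}+J^{\rm out}$, where $J^{\rm in}$ keeps the entries within blocks. Keeping diagonal blocks does not increase the operator norm, so $A=J^{\rm out}$ is admissible. For this choice $\Delta(\mu_B)\le0$, and (12) gives

$$\tfrac12\langle J^{\rm out},\operatorname{Cov}q\rangle-\tfrac12K(q)\le11n\beta L/\sqrt m.$$

Equation (10) with $\omega=1/2$ gives

$$\tfrac12\langle J^{\rm in},\operatorname{Cov}q\rangle-\tfrac12K(q)\le\|J^{\rm in}\|_F^2\le n\beta^2m.$$

Add these inequalities and take $m=(L/\beta)^{2/3}$. ∎

### 5.2 Matching constructions

**Theorem 5.2.** *For $L\ge C\log^2n$,*

$$G_L\ge c\|J\|_F^2\min\Big\{1,\frac{\sqrt{L/\log n}}{n\beta}\Big\}-2,\qquad G^{\rm str}_L\ge c\|J\|_F^2\min\Big\{1,\frac{(L/\beta)^{2/3}}n\Big\}-2.$$

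*Proof.* Given a law $\nu$ on $\{\pm1\}^n$, let $q_\nu$ be the law of $(\sigma_i|N_i|)_i$, with $\sigma\sim\nu$ and independent $N\sim\gamma$. A circuit for $\nu$ gives one for $q_\nu$ with the same graph. Writing $\nu_0$ for the uniform law,

$$G(q_\nu)=\tfrac1\pi\mathbb E_\nu[\sigma^\top J\sigma]-\mathrm{KL}(\nu\|\nu_0).$$

Changing $\nu$ by $1/n$ in total variation changes the gain by less than 2. Indeed $|\sigma^\top J\sigma|\le n/4$, and by Fano's inequality the entropy changes by at most $2\log2$.

Let $A$ be either $J$ or a block-diagonal part of $J$. For $0<u\le1$, let $\nu$ be the law of the signs of $N(0,I+uA)$. Then $\mathbb E\sigma_i\sigma_j=\frac2\pi\arcsin(uA_{ij})$ for $i\ne j$. Data processing and Lemma A.1 bound the divergence, so

$$\mathbb E_\nu[\sigma^\top J\sigma]\ge\tfrac{2u}\pi\|A\|_F^2,\qquad\mathrm{KL}(\nu\|\nu_0)\le\tfrac{u^2}2\|A\|_F^2. \tag{13}$$

**General circuits.** For $0<t\le1/3$, let $\nu_t$ be the Ising model with couplings $tJ$ and no fields. Put $\psi(t)=\log\mathbb E_{\nu_0}e^{t\sigma^\top J\sigma/2}$. The Gibbs variational principle and (13), with $A=J$ and $u=t/\pi$, give $\psi(t)\ge t^2\|J\|_F^2/(2\pi^2)$. By convexity $\psi'(t)\ge\psi(t)/t$, so

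$$G(q_{\nu_t})=\big(\tfrac2\pi-t\big)\psi'(t)+\psi(t)\ge ct\|J\|_F^2.$$

Take $t=\min\{\frac13,c\sqrt{L/\log n}/(n\beta)\}$. Since $tJ$ is $t\beta$-spread, Theorem 4.1 approximates $\nu_t$ within $1/n$ at log-size at most $L$.

**Structured circuits.** Let $m=\min\{n,\lfloor(L/(6\beta))^{2/3}\rfloor\}$, which is at least 2. Partition the variables at random into $\lfloor n/m\rfloor$ blocks of size $m$ and leftover singletons. Two given variables share a block with probability at least $m/(4n)$. So for some partition, the block-diagonal part $A$ satisfies $\|A\|_F^2\ge\frac m{4n}\|J\|_F^2$.

With $u=2/\pi^2$, equation (13) gives a gain of at least $2\|A\|_F^2/\pi^4$. By Lemma A.2, each block of $N(0,I+uA)$ is within $n^{-2}$ of a flat mixture with at most $\lceil n^4e^{3\beta m^{3/2}}\rceil\le\lceil n^4e^{L/2}\rceil$ components. The product of these mixtures is a structured circuit of size at most $e^L$. Taking signs approximates $\nu$ within $1/n$. ∎

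**Corollary 5.3 (Gain for a dense target).** *Let the entries $J_{ij}$, $i<j$, be independent and uniform on $\pm1/(10\sqrt n)$. With probability tending to one, the mean-field error is $\Theta(n)$, and for all $C\log^2n\le L\le n$,*

$$\frac{c\sqrt{nL}}{\log n}\le G_L\le C\sqrt{nL\log n},\qquad c\Big(\frac{nL^2}{\log n}\Big)^{1/3}\le G_L^{\rm str}\le C(nL^2\log^2n)^{1/3}.$$

*Proof.* We have $\|J\|_F^2=(n-1)/100$, and $\|J\|\to1/5$ in probability by the standard limit for the norm of a Wigner matrix. Hence $-\frac12\log\det(I-J)=\Theta(n)$. For a unit vector $v$, Hoeffding's inequality gives $\Pr(|v^\top Jv|>t)\le2e^{-cnt^2}$. The net argument in Lemma A.3(a) then shows that $J$ is $\beta$-spread with $\beta=C\sqrt{(\log n)/n}$. Apply Theorems 5.1 and 5.2. ∎

For this target, circuits of size $e^{o(n/\log n)}$ remove a vanishing fraction of the mean-field error.

## 6 Discussion

Circuits cannot efficiently approximate all well-conditioned Gaussians. For randomly rotated targets, their optimal log-size is set by the mutual information across a balanced cut, up to logarithmic factors. Structured circuits pay the larger cost of common information. The difference comes from the freedom to use different cuts in different components, and the same freedom improves the variational gain by a polynomial factor.

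The results have limits. They concern circuits with nonnegative weights and univariate leaves, so they do not cover subtractive mixtures or models that first transform the variables jointly. The constructions prove that small circuits exist, but not that training finds them. The logarithmic gaps remain, and we have not shown that the width bound is tight for every Gaussian. Targets that combine strong sparse couplings with weak dense ones are the natural next case, since random cuts sever the strong couplings.

## Appendix A: Standard Estimates

**Lemma A.1.** *Let $A$ be symmetric with zero diagonal. If $\|A\|\le1/2$, then both $\log\mathbb E_\gamma e^{x^\top Ax/2}$ and $\mathrm{KL}(N(0,I+A)\|\gamma)$ are at most $\frac12\|A\|_F^2$. If $\|A\|\le1/3$ and $\xi$ is a vector of uniform signs, then $\mathbb Ee^{\xi^\top A\xi/2}\le e^{2\|A\|_F^2}$.*

*Proof.* The first two quantities equal $-\frac12\log\det(I\mp A)$. Use $\operatorname{tr}A=0$ and $-\log(1-a)\le a+a^2$ for $|a|\le1/2$.

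For the last claim we decouple, as in Rudelson and Vershynin (2013). For a uniformly random set $S$, we have $\frac12\xi^\top A\xi=\mathbb E_S[2\xi_S^\top A_{SS^c}\xi_{S^c}]$. By Jensen's inequality, it suffices to bound the exponential moment for each fixed $S$. Since $\cosh z\le e^{z^2/2}$, we may replace the signs on each side in turn by standard Gaussians. If $s_i\le1/3$ are the singular values of $A_{SS^c}$, the result is

$$\prod_i(1-4s_i^2)^{-1/2}\le e^{4\sum_is_i^2}\le e^{2\|A\|_F^2}.\qquad∎$$

**Lemma A.2.** *Let $p=N(0,\Sigma)$ on $\mathbb R^m$ have eigenvalues in $[1-\kappa,1+\kappa]$, with $\kappa\le1/3$. Then some mixture of $\lceil e^{3\kappa m}/\varepsilon^2\rceil$ factorized Gaussians is within $\varepsilon$ of $p$ in total variation.*

*Proof.* We use the sampling argument of Wyner (1975). Write $p=\mathbb E\,p_z$, where $p_z=N(z,(1-\kappa)I)$ and $z\sim N(0,\Sigma-(1-\kappa)I)$. A Gaussian integral gives

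$$\mathbb E\int\frac{p_z^2}{p}=\frac{\det\Sigma}{(1-\kappa)^m}\le e^{3\kappa m}.$$

The average of $M$ independent copies of $p_z$ thus has expected $\chi^2$-divergence from $p$ at most $e^{3\kappa m}/M$. Finally, $\mathrm{TV}\le\sqrt{\chi^2}$. ∎

**Lemma A.3.** *Let $A$ be diagonal with $\|A\|\le1$, let $\bar a=\operatorname{tr}A/n$, and let $B=UAU^\top$ with $U$ Haar orthogonal. With probability at least $1-C/n$:*

*(a) the off-diagonal part of $B$ is $C\sqrt{(\log n)/n}$-spread;*

*(b) every balanced $S$ satisfies $\|B_{SS^c}\|_F\ge\frac13\|A-\bar aI\|_F-C$.*

*Proof.* Flipping a column of $U$ does not change $B$, so we may take $U$ uniform on $SO(n)$. A function on $SO(n)$ that is 2-Lipschitz in Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2}$ (Meckes, 2019, Chapter 5).

(a) For a unit vector $v$, the function $v^\top Bv$ is 2-Lipschitz with mean $\bar a$. The unit vectors supported on a set $S$ of size $k$ have a $\frac14$-net with at most $9^k$ points. The norm $\|B_{SS}-\bar aI\|$ is at most twice the maximum of $|v^\top Bv-\bar a|$ over this net. Take $t=C\sqrt{k(\log n)/n}$ and a union bound over all $k$, the at most $n^k$ sets, and their nets. Removing the diagonal at most doubles the norm.

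(b) The function $f=\|B_{SS^c}\|_F$ is 2-Lipschitz, so its variance is at most $C/n$. For $i\ne j$, the fourth moments of Haar measure give $\mathbb EB_{ij}^2=\|A-\bar aI\|_F^2/((n-1)(n+2))$. Hence $\mathbb Ef^2\ge\frac19\|A-\bar aI\|_F^2$ for balanced $S$. Take $t$ to be a large constant and a union bound over the at most $2^n$ sets. ∎
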